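\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Risk}{\mathcal{R}_{n,T,\alpha}}

\title{A Short Proof of the Phase Transition for\\
User-Level Locally Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under user-level local differential privacy, each of $n$ users releases a
message that must protect all $T$ of their observations at once. Kent, Berrett
and Yu determined the minimax risk of mean estimation in this model, up to
logarithmic factors and constants in exponents. It decreases like $1/T$ until
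it reaches a floor that is exponentially small in the number of users.

We give a short, self-contained proof of their theorem, for the $\ell_\infty$-
and $\ell_2$-balls and at every privacy level. The usual method of localising
the mean and then refining is replaced by one identity: the product
$\prod_{t\le m}(1+\ii X_t/\sqrt T)$, $m\le T$, has modulus below $2$, and its
expectation is exactly $(1+\ii\theta/\sqrt T)^m$, where $\theta$ is the mean.
The resulting estimator is non-interactive and is analysed by one application
of Hoeffding's inequality. Both terms of the lower bound follow from one
change of measure. The proof also removes the logarithmic factors and the
conditions on the number of users.
\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS} limits how much a released statistic may
depend on any one person. In its local form, people randomise their own data
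before anyone else sees them. When each person has one observation, the
statistical price of doing so is well understood \citep{DJW}. In many
applications each person has several, and all of them need protection together.

For this user-level model, \citet{KBY} established a phase transition. Further
observations per user reduce the risk at the usual rate up to a threshold, and
are of no use beyond it. Their central result, Theorem~6, makes this precise
for the mean of a bounded random vector, and their procedures for sparse means
and densities are built on it. That theorem is the subject of this paper. We
refer throughout to the revised version of their work, which covers all
privacy levels.

The estimators we know for this problem share a two-part design
\citep{GDD,BS,KBY,Zhao,PRV}. Some users vote for a short interval containing
the mean, and the others clip their sample means to that interval and add
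noise. The analysis must handle votes split between neighbouring bins, a failed
vote, and the bias of clipping, the last of which costs a logarithm. For a
Bernoulli mean, \citet{ALS} avoid the logarithm by following the vote with the
inversion of a binomial tail probability, and they also give a non-interactive
variant. Their bound is for privacy level $\alpha<1$ and
$n\alpha^2\gtrsim\log T$. Recent non-interactive estimators under one-bit
constraints also keep a separate localisation step \citep{Miao,LS}. We show
that, in the user-level problem, neither localisation nor clipping is needed.

\subsection{General Setup}

User $i\in[n]$ holds $X^{(i)}=(X^{(i)}_1,\dots,X^{(i)}_T)$, and all $nT$
observations are independent with law $P$. The users speak in turn, user $i$
drawing a message $Z^{(i)}$, in a separable metric space, from a kernel
$Q_i(\cdot\mid X^{(i)},Z^{(1:i-1)})$. The mechanism $Q=(Q_i)_{i\in[n]}$ is
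\emph{user-level $\alpha$-locally differentially private} ($\alpha$-LDP) if
\begin{equation}\label{eq:ldp}
 Q_i(B\mid x,y_{1:i-1})\le e^{\alpha}\,Q_i(B\mid x',y_{1:i-1})
\end{equation}
for all $i$, all Borel sets $B$, all earlier messages $y_{1:i-1}$ and all
samples $x,x'$ of size $T$. With $\theta(P)$ the mean of $P$, the minimax risk
over a class $\mathcal P$ is
\[
 \Risk(\mathcal P)=\inf_{Q}\inf_{\hat\theta}\sup_{P\in\mathcal P}
 \E\big\|\hat\theta(Z^{(1:n)})-\theta(P)\big\|_2^2,
\]
where $Q$ ranges over the mechanisms satisfying \eqref{eq:ldp}. We write
$\mathcal P_d$ for the distributions on $[-1,1]^d$, and $\mathcal P_d'$ for
those on the Euclidean unit ball $\mathbb B_2^d$.

\subsection{Contributions}

The proof has four parts, which we list with their sources.

\begin{itemize}
\item In Section~\ref{sec:uni} we turn univariate mean estimation into the
estimation of a frequency. This reduction is the main new step. The product
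behind it is a classical device for proving central limit theorems
\citep{SZ,McLeish}. Recovering a phase from noisy measurements at random
multiples is an idea we take from \citet{SHF}, and maximising a correlation is
the standard way to estimate the frequency of a single tone \citep{RB}.

\item In Section~\ref{sec:cube} we treat the $\ell_\infty$-ball. We spread the
privacy budget over co-ordinates, as do \citet{ALS}, \citet{Zhao} and
\citet{KBY}. By also cutting each sample into blocks, we need no separate
univariate procedure for low privacy.

\item In Section~\ref{sec:ball} we deduce the $\ell_2$ case from the
$\ell_\infty$ case through Kashin's representation \citep{Kashin,LV}. It was
used for this purpose by \citet{CKO} at the item level and by \citet{Zhao} at
the user level. We prove the version that we need.

\item In Appendix~\ref{app:lower} we prove the lower bounds. The polynomial
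term is obtained by the Fisher information method of \citet{BCO}, and the
exponential term by a form of the rate--distortion bound of \citet{Shannon}. We
give both arguments in full, from a common lemma valid for all $\alpha$.
\end{itemize}

\subsection{Notation}

We let $[n]=\{1,\dots,n\}$, use $\wedge$ and $\vee$ for minimum and maximum,
and write $\ii=\sqrt{-1}$. The relation $x\lesssim y$ means that $x\le Cy$ for
an absolute constant $C$, and $\KL$ is the Kullback--Leibler divergence.
Throughout,
\[
 a=\alpha\wedge\alpha^2\qquad\text{and}\qquad z=a\wedge d .
\]

\section{Mean Estimation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $n,T,d\in\mathbb N$ and
$\alpha>0$,
\[
 1\wedge\Big(\frac{d}{nTz}+e^{-2na/d}\Big)
 \;\lesssim\;\frac1d\,\Risk(\mathcal P_d)
 \;\le\;\Risk(\mathcal P'_d)
 \;\lesssim\;1\wedge\Big(\frac{d}{nTz}+e^{-cna/d}\Big).
\]
\end{theorem}

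The middle inequality holds because $x\mapsto x/\sqrt d$ maps $[-1,1]^d$ into
$\mathbb B_2^d$. The right-hand inequality is proved in
Appendix~\ref{app:upper}, and the left-hand one in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:kby}
If $na>\widetilde Cd\log(ed)$, where $\widetilde C=2\vee(2/c)$, then
\begin{align*}
 \frac{d^2}{nTz}\vee e^{-2na/d}&\lesssim\Risk(\mathcal P_d)
   \lesssim\frac{d^2}{nTz}+e^{-cna/(2d)},\tag{i}\\
 \frac{d}{nTz}\vee e^{-2na/d}&\lesssim\Risk(\mathcal P'_d)
   \lesssim1\wedge\Big(\frac{d}{nTz}+e^{-cna/d}\Big).\tag{ii}
\end{align*}
\end{corollary}

Indeed, the hypothesis gives $nz\ge d$, so both summands on the left of
Theorem~\ref{thm:main} are at most $1$. It also gives
$de^{-cna/d}\le e^{-cna/(2d)}$.

Corollary~\ref{cor:kby} contains Theorem~6 of \citet{KBY}. In their statement,
the polynomial terms of the upper bounds in (i) and (ii) carry the further
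factors $\log(nTz/d)$ and $\log^2(nTz)$ respectively,\footnote{Both logarithms
are at least $\log 2$ unless $n=T=1$. In that case a vanishing logarithm has to
be read as a positive constant, or the stated upper bound would fall below the
lower bound as $\alpha\to\infty$.} and (ii) also assumes that
$n\alpha^2\gtrsim d^2$ when $\alpha>1$.

\subsection{Univariate Procedure}\label{sec:uni}

Suppose that we have $N$ independent blocks, each made of $T$ independent
observations from a law on $[-1,1]$ with mean $\theta$. Each block yields one
report at privacy level $\varepsilon\in(0,1]$, and we put $v=N\varepsilon^2$.
The procedure is Algorithm~\ref{alg}. Like \citet{KBY}, we cap the number of
observations used at a level exponential in $v$.

\begin{algorithm}[ht]
\caption{\textsc{PhaseMean}$(N,T,\varepsilon)$}\label{alg}
\begin{algorithmic}[1]
\State Let $c_0=1/(8\cdot1440^2)$, $\tau=T\wedge\lfloor e^{c_0v/4}\rfloor$,
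 $\delta=1/(\tau\sqrt v)$ and $\mathcal G=\delta\mathbb Z\cap[-\pi/4,\pi/4]$.
\For{each block $(X_1,\dots,X_T)$}
 \State Draw $m$ uniformly from $[\tau]$ and compute
  $W=\prod_{t=1}^m(1+\ii X_t/\sqrt\tau)$.
 \State Draw $U\in[0,2\pi)$ with density
  $u\mapsto\frac1{2\pi}\{1+\frac\varepsilon6\operatorname{Re}(We^{-\ii u})\}$,
  and report $(m,U)$.
\EndFor
\State From the reports $(m_s,U_s)_{s\in[N]}$, find the least maximiser
 $\hat\varphi$ of $\sum_{s}\cos(U_s-m_s\psi)$ over $\psi\in\mathcal G$.
\State \Return $\hat\theta=\sqrt\tau\tan\hat\varphi$.
\end{algorithmic}
\end{algorithm}

For all data, $|W|\le(1+1/\tau)^{\tau/2}<2$. The density of $U$ therefore lies
between $(1-\varepsilon/3)/(2\pi)$ and $(1+\varepsilon/3)/(2\pi)$. The ratio of
these numbers is at most $1+\varepsilon\le e^\varepsilon$, and $m$ does not
depend on the data, so each report is $\varepsilon$-LDP.

To see what a report carries, write
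\[
 1+\ii\theta/\sqrt\tau=\rho e^{\ii\varphi},\qquad\text{so that}\quad
 \theta=\sqrt\tau\tan\varphi,\quad|\varphi|\le\pi/4,\quad1\le\rho^m\le2 .
\]
Independence gives $\E[W\mid m]=\rho^me^{\ii m\varphi}$, and integrating the
density gives $\E[e^{\ii U}\mid m,W]=\varepsilon W/12$. Hence
\begin{equation}\label{eq:key}
 \E\cos(U-m\psi)=\frac{\varepsilon}{12}\,
 \E\big[\rho^m\cos\{m(\psi-\varphi)\}\big],\qquad\psi\in\mathbb R .
\end{equation}
The expected criterion thus depends on the law of the data only through
$\theta$, and it peaks exactly at $\varphi$.

\begin{proposition}\label{prop:uni}
If $v\ge1$, the output of Algorithm~\ref{alg} satisfies
$\E(\hat\theta-\theta)^2\lesssim 1/(vT)+e^{-c_0v/4}$.
\end{proposition}

\subsection{Multivariate Procedure for the $\ell_\infty$-ball}\label{sec:cube}

Assume that $na\ge4d$ and $\alpha\le dT$; the remaining cases are disposed of
in Appendix~\ref{app:multi}. Set
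\[
 \varepsilon=\alpha\wedge1,\qquad b=\lfloor\alpha/\varepsilon\rfloor,\qquad
 \ell=\lceil b/d\rceil,\qquad N=\lfloor nb/d\rfloor,\qquad
 T'=\lfloor T/\ell\rfloor .
\]
Since $b\le dT$, we have $T'\ge1$. Each user sends $b$ independently randomised
reports at level $\varepsilon$. Their joint density is a product, so the whole
message is $\alpha$-LDP.

We list the $nb$ reports user by user and assign them to the co-ordinates
$1,\dots,d,1,\dots,d,\dots$ in turn. Every co-ordinate then receives at least
$N$ reports, at most $\ell$ of which come from any one user. Each user cuts
their sample into $\ell$ disjoint blocks of size $T'$, and computes their $k$th
report on a co-ordinate from that co-ordinate of their $k$th block. Reports on
the same co-ordinate never share an observation, and so are independent. We
estimate each co-ordinate by \textsc{PhaseMean}$(N,T',\varepsilon)$, using its
first $N$ reports.

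\subsection{Multivariate Procedure for the $\ell_2$-ball}\label{sec:ball}

We use the following form of Kashin's representation, proved in
Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:kashin}
There is an absolute constant $K\in\mathbb N$ such that, for every $d$ and with
$D=Kd$, there are a matrix $A\in\mathbb R^{d\times D}$ and a Borel map
$\kappa:\mathbb B_2^d\to[-1,1]^D$ with $\|A\|_{\mathrm{op}}\le8/\sqrt D$ and
$A\kappa(x)=x$ for all $x\in\mathbb B_2^d$.
\end{lemma}

Users replace each observation $X$ by $\kappa(X)$. We estimate $\E\kappa(X)$ as
a mean in $[-1,1]^D$ and multiply the result by $A$. This requires no new
probabilistic analysis.

\subsection{Discussion}

Table~\ref{tab} compares the two proofs. In ours, both regimes of the phase
transition come from the single tail bound \eqref{eq:tail} below. Grid points
near $\varphi$ contribute the polynomial term. Each distant grid point is
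chosen with probability at most $2e^{-c_0v}$, which is harmless until $\tau$ is
exponential in $v$.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.2\textwidth}p{0.4\textwidth}p{0.3\textwidth}}
\hline\hline
Step & \citet{KBY} & This paper\\ \hline
Univariate bound & Vote, clip and add noise; different votes for $\alpha\le1$
 and $\alpha>1$ & Identity \eqref{eq:key} and Hoeffding's inequality\\
$\ell_\infty$-ball & Three ranges of $\alpha$ & One allocation rule\\
$\ell_2$-ball & Univariate analysis redone after a random rotation
 & Reduction to the $\ell_\infty$-ball\\
Polynomial lower bound & Assouad's lemma with the bounds of \citet{ACST}; a
 further decomposition for $\alpha>1$
 & Lemma~\ref{lem:change} and integration by parts\\
Exponential lower bound & Fano's inequality and covering numbers
 & Lemma~\ref{lem:change} and a Gaussian integral\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
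\end{table}

\section{Conclusions}

We have proved the mean estimation theorem of \citet{KBY} from textbook
inequalities, without logarithmic losses and for all values of the parameters.
The lower bound allows sequential interaction and the procedure uses none, so
interaction can improve only the constants, including the one in the exponent.

We have made no attempt to optimise these constants, and the sharp exponent of
the floor is not determined here. Nor have we revisited the other results of
\citet{KBY}, on general parameter spaces, sparse means, densities and mixtures.

\appendix
\section*{Appendices}

Appendix~\ref{app:upper} proves the upper bound of Theorem~\ref{thm:main},
Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:aux}
proves Lemma~\ref{lem:kashin}.

\section{Proof of the Upper Bounds}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:uni} (Univariate)}

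\begin{proof}
\textbf{Step 1: The Shape of the Peak.}
Let $\Gamma(h)=\E[\rho^m(1-\cos mh)]$. We claim that
\begin{equation}\label{eq:gamma}
 \tfrac1{15}(1\wedge\tau^2h^2)\le\Gamma(h)\le\tau^2h^2,\qquad|h|\le\pi/2 .
\end{equation}
The upper bound follows from $\rho^m\le2$ and $1-\cos x\le x^2/2$. For the
lower bound we use $\rho^m\ge1$. If $\tau|h|\le\pi$, then
$1-\cos mh\ge2m^2h^2/\pi^2$ and $\E m^2\ge\tau^2/3$, which suffices. If
$\tau|h|>\pi$, then $\sin(|h|/2)\ge\sqrt2|h|/\pi$ by concavity, and summing the
geometric series gives
$|\E e^{\ii mh}|\le1/\{\tau\sin(|h|/2)\}\le1/\sqrt2$. Thus
$\Gamma(h)\ge1-1/\sqrt2>1/15$.

\medskip\noindent
\textbf{Step 2: One Grid Point.}
Fix $\psi_0\in\mathcal G$ with $|\psi_0-\varphi|\le\delta$. We claim that every
$\psi=\psi_0+k\delta\in\mathcal G$ satisfies
\begin{equation}\label{eq:tail}
 \mathbb P(\hat\varphi=\psi)\le2e^{-c_0(v\wedge k^2)} .
\end{equation}
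The right-hand side exceeds $1$ if $v\wedge k^2<120$, so assume otherwise. Put
$r=1\wedge(|k|/\sqrt v)$, so that $vr^2=v\wedge k^2\ge120$. The variables
\[
 Y_s=\cos(U_s-m_s\psi_0)-\cos(U_s-m_s\psi),\qquad s\in[N],
\]
are independent, and $|Y_s|\le2\wedge(\tau|k|\delta)\le2r$. Since
$|\psi-\varphi|\ge|k|\delta/2$, we obtain from \eqref{eq:key} and
\eqref{eq:gamma} that
\[
 \E Y_s=\frac\varepsilon{12}\big\{\Gamma(\psi-\varphi)-\Gamma(\psi_0-\varphi)\big\}
 \ge\frac\varepsilon{12}\Big(\frac{r^2}{60}-\frac1v\Big)
 \ge\frac{\varepsilon r^2}{1440}.
\]
If $\hat\varphi=\psi$, then $\sum_sY_s\le0$. By Hoeffding's inequality, this
has probability at most $\exp\{-N(\E Y_1)^2/(8r^2)\}\le e^{-c_0vr^2}$, which
proves \eqref{eq:tail}.

\medskip\noindent
\textbf{Step 3: Summing over the Grid.}
The tangent is $2$-Lipschitz on $[-\pi/4,\pi/4]$. Moreover,
$|\mathcal G|\le3\tau\sqrt v$ and
$|\psi-\varphi|\le\{(|k|+1)\delta\}\wedge(\pi/2)$. By \eqref{eq:tail},
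\begin{align*}
 \E(\hat\theta-\theta)^2\le4\tau\,\E(\hat\varphi-\varphi)^2
 &\lesssim\tau\delta^2\sum_{k\in\mathbb Z}(|k|+1)^2e^{-c_0k^2}
   +\tau|\mathcal G|e^{-c_0v}\\
 &\lesssim\frac1{v\tau}\big(1+\tau^3v^{3/2}e^{-c_0v}\big).
\end{align*}
The last bracket is bounded by an absolute constant because
$\tau\le e^{c_0v/4}$. Finally, $1/(v\tau)\le1/(vT)+2e^{-c_0v/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} Upper Bound (Multivariate)}
\label{app:multi}

\begin{proof}
\textbf{Step 1: The $\ell_\infty$-ball.}
We show that, with $c_1=c_0/16$ and for all values of the parameters,
\begin{equation}\label{eq:cube}
 \frac1d\,\Risk(\mathcal P_d)\lesssim\frac d{nTz}+e^{-c_1na/d}.
\end{equation}
If $na<4d$, the estimator $0$ achieves this. If $na\ge4d$ and $\alpha\le dT$,
we use the procedure of Section~\ref{sec:cube}. Note that
$a=\alpha\varepsilon$, and that $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Hence
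$b\varepsilon^2\ge a/2$, so $nb/d\ge2$ and
\[
 v=N\varepsilon^2\ge\frac{na}{4d}\ge1 .
\]
Also $\ell\le2a/z$, since $\ell=1$ when $\alpha\le d$, and
$\ell\le2\alpha/d=2a/z$ when $\alpha>d$. It follows that $T'\ge Tz/(4a)$ and
$vT'\ge nTz/(16d)$. Summing Proposition~\ref{prop:uni} over the co-ordinates
gives \eqref{eq:cube}.

If $\alpha>dT$, then $z=d$. We apply what we have just proved at the stricter
privacy level $dT$. This bounds the left-hand side of \eqref{eq:cube} by a
constant multiple of $1/(nT)+e^{-c_1nT}\lesssim1/(nT)=d/(nTz)$.

\medskip\noindent
\textbf{Step 2: The $\ell_2$-ball.}
In the notation of Lemma~\ref{lem:kashin}, $\kappa(X)$ has a law in
$\mathcal P_D$ and $\E X=A\,\E\kappa(X)$. Transforming the data before
privatising them preserves \eqref{eq:ldp}. By \eqref{eq:cube} in dimension
$D=Kd$, and since $a\wedge D\ge z$,
\[
 \Risk(\mathcal P'_d)\le\frac{64}D\,\Risk(\mathcal P_D)
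 \lesssim\frac d{nTz}+e^{-c_1na/(Kd)}.
\]
The estimator $0$ shows that $\Risk(\mathcal P'_d)\le1$ as well, so we may take
$c=c_1/K$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{A Preliminary Result}

The following two facts are standard. Privacy enters the proof only through the
second.

\begin{lemma}\label{lem:change}
Let $\mu,\nu$ be probability measures with $f=\mathrm d\mu/\mathrm d\nu>0$.
\begin{enumerate}
\item[(a)] For every $\mu$-integrable $h$, we have
 $\E_\mu h\le\KL(\mu\|\nu)+\log\E_\nu e^h$.
\item[(b)] If $e^{-\alpha}\le f\le e^\alpha$, then $\KL(\mu\|\nu)\le a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Jensen's inequality $\E_\mu\log(e^h/f)\le\log\E_\mu(e^h/f)$. For
(b), we take $\nu$-expectations in $(e^\alpha-f)(f-e^{-\alpha})\ge0$ to find
$\E_\nu f^2\le2\cosh\alpha-1\le e^\alpha\wedge\cosh^2\alpha\le e^a$. Then
$\KL(\mu\|\nu)=\E_\mu\log f\le\log\E_\mu f=\log\E_\nu f^2\le a$.
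\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} Lower Bound}

\begin{proof}
\textbf{Step 1: The Family.}
For $\theta\in\Theta=[-1/2,1/2]^d$, let an observation have independent
$\pm1$ co-ordinates with means $\theta_j$. A user's sample then has mass
function $p_\theta(x)=\prod_{t,j}\{(1+\theta_jx_{t,j})/2\}$ on the finite set
$\{\pm1\}^{T\times d}$. Fix an $\alpha$-LDP mechanism and an estimator
$\hat\theta$, and let $R=\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|_2^2$.
We may assume that $R<\infty$.

Let $q_i(\cdot\mid x,y_{1:i-1})$ be the density of
$Q_i(\cdot\mid x,y_{1:i-1})$ with respect to $Q_i(\cdot\mid x_0,y_{1:i-1})$,
for a fixed sample $x_0$. By \eqref{eq:ldp}, we may choose positive versions
that change by a factor of at most $e^\alpha$ when $x$ changes. With respect to
a measure not depending on $\theta$, the law $M_\theta$ of $Z^{(1:n)}$ has
density
\[
 L_\theta(y)=\prod_{i=1}^nL_{\theta,i}(y),\qquad
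 L_{\theta,i}(y)=\sum_xp_\theta(x)\,q_i(y_i\mid x,y_{1:i-1}).
\]
This is a polynomial in $\theta$, positive on $\Theta$. Since $L_{\theta,i}$ is
an average of values of $q_i$,
\begin{equation}\label{eq:ratios}
 L_{\theta,i}/L_{0,i}\in[e^{-\alpha},e^\alpha]\qquad\text{and}\qquad
 q_i/L_{\theta,i}\in[e^{-\alpha},e^\alpha].
\end{equation}

\medskip\noindent
\textbf{Step 2: The Exponential Term.}
The chain rule for $\KL$, \eqref{eq:ratios} and Lemma~\ref{lem:change}(b) give
$\KL(M_\theta\|M_0)\le na$. For $\lambda>0$, Lemma~\ref{lem:change}(a) with
$h=-\lambda\|\hat\theta-\theta\|_2^2$ therefore yields
\[
 e^{-\lambda R-na}\le\E_0\,e^{-\lambda\|\hat\theta-\theta\|_2^2},
 \qquad\theta\in\Theta .
\]
Integrating over $\Theta$, which has volume $1$, we get
$e^{-\lambda R-na}\le(\pi/\lambda)^{d/2}$. With $\lambda=\pi e^{2+2na/d}$ this
reads $\lambda R\ge d$, that is,
\begin{equation}\label{eq:exp}
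 R\ge\frac d{\pi e^2}\,e^{-2na/d}.
\end{equation}

\medskip\noindent
\textbf{Step 3: The Fisher Information.}
Fix $\theta$ and let $S(x)=\nabla_\theta\log p_\theta(x)$, so that
$S_j(x)=\sum_tx_{t,j}/(1+\theta_jx_{t,j})$. Under $p_\theta$, these $Td$
summands are independent, centred and lie in $[-2,2]$. By this and Hoeffding's
lemma,
\[
 \E_\theta\|S\|_2^2\le4Td\qquad\text{and}\qquad
 \log\E_\theta\,e^{\langle u,S\rangle}\le2T\|u\|_2^2,\quad u\in\mathbb R^d .
\]
As $X^{(i)}$ is independent of $Z^{(1:i-1)}$, its conditional mass function
given $Z^{(1:i)}$ is $\mu_i=p_\theta q_i/L_{\theta,i}$. Hence
\[
 g_i:=\nabla_\theta\log L_{\theta,i}=\sum_x\mu_i(x)S(x)
 =\E_\theta\big[S(X^{(i)})\mid Z^{(1:i)}\big].
\]
In particular, $\E_\theta[g_i\mid Z^{(1:i-1)}]=0$, so the $g_i$ are centred and
orthogonal. By Jensen's inequality, $\E_\theta\|g_i\|_2^2\le4Td$.

Now fix the messages. By \eqref{eq:ratios}, both parts of
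Lemma~\ref{lem:change} apply with $\mu=\mu_i$ and $\nu=p_\theta$, and give
$\langle u,g_i\rangle\le a+2T\|u\|_2^2$ for every $u$. Taking $u=g_i/(4T)$
shows that $\|g_i\|_2^2\le8Ta$. Combining the two bounds on $g_i$,
\begin{equation}\label{eq:fisher}
 \E_\theta\|\nabla_\theta\log L_\theta\|_2^2
 =\sum_{i=1}^n\E_\theta\|g_i\|_2^2\le8nTz .
\end{equation}

\medskip\noindent
\textbf{Step 4: The Polynomial Term.}
We finish with the van Trees argument \citep[see][]{GL}. Draw $\theta$ from the
density $w(\theta)=\prod_j2\cos^2(\pi\theta_j)$ on $\Theta$. It vanishes on the
boundary, and $\E\|\nabla\log w(\theta)\|_2^2=4\pi^2d$. For each fixed $y$ and
$j$, integration by parts gives
\[
 \int_\Theta\{\hat\theta_j(y)-\theta_j\}\,
 \partial_{\theta_j}\{w(\theta)L_\theta(y)\}\,\mathrm d\theta
 =\int_\Theta w(\theta)L_\theta(y)\,\mathrm d\theta .
\]
Integrating over $y$ and summing over $j$, we obtain
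$\E\langle\hat\theta-\theta,\nabla\log w+\nabla_\theta\log L_\theta\rangle=d$.
The two gradients are orthogonal, because the second is centred given $\theta$.
The Cauchy--Schwarz inequality and \eqref{eq:fisher} now give
\[
 d^2\le R\,(4\pi^2d+8nTz),\qquad\text{so that}\qquad
 \frac Rd\gtrsim1\wedge\frac d{nTz}.
\]
Together with \eqref{eq:exp}, this proves the left-hand inequality of
Theorem~\ref{thm:main}.
\end{proof}

\section{Auxiliary Technical Details}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:kashin}]
We use the classical net argument \citep[cf.][]{FLM}. Let
$H\in\mathbb R^{D\times d}$ have independent standard normal entries. For a
fixed unit vector $u$, the $D$ co-ordinates of $Hu$ are independent standard
normal variables. They have mean absolute value $\sqrt{2/\pi}>3/4$ and mean
square $1$. By Chernoff's bound,
\begin{equation}\label{eq:net}
 \|Hu\|_1\ge\tfrac34D\qquad\text{and}\qquad\|Hu\|_2\le\tfrac32\sqrt D,
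\end{equation}
except with probability at most $2e^{-c_2D}$, where $c_2>0$ is absolute. The
unit sphere has a $1/4$-net with at most $9^d$ points
\citep[Corollary~4.2.13]{Vershynin}. If $c_2K>\log18$, a union bound shows that
some $H$ satisfies \eqref{eq:net} at every point of the net. Fix such an $H$.

Approximating by net points gives
$\|H\|_{\mathrm{op}}\le\frac32\sqrt D+\frac14\|H\|_{\mathrm{op}}$, so
$\|H\|_{\mathrm{op}}\le2\sqrt D$. In the same way, every unit vector $u$
satisfies
\[
 \|Hu\|_1\ge\tfrac34D-\tfrac14\sqrt D\,\|H\|_{\mathrm{op}}\ge D/4 .
\]
Put $A=4H^\top/D$, so that $\|A\|_{\mathrm{op}}\le8/\sqrt D$. The compact
convex set $A[-1,1]^D$ has support function
$u\mapsto\|A^\top u\|_1\ge\|u\|_2$, and therefore contains $\mathbb B_2^d$.

Let $\kappa(x)$ be the point of least Euclidean norm in
$\{y\in[-1,1]^D:Ay=x\}$. It is the limit, as $k\to\infty$, of the minimiser of
$k\|Ay-x\|_2^2+\|y\|_2^2$ over $y\in[-1,1]^D$. That minimiser is continuous in
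$x$, so $\kappa$ is Borel.
\end{proof}

\end{document}
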